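# Sharp Error Floors for the Generation of New Regressors by Virtual Signal Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are established for the regressor generator of Bobtsov, Yi, Ortega and Astolfi. They hold for any number of parameters and all free signals that do not depend on the measured output. Either the virtual signal injection leaves the new regression equation unchanged, or a disturbance of finite duration makes this equation hold forever with a wrong parameter, even under persistent excitation. With white noise at the generator input, the second alternative imposes an error floor on every estimator that forgets its transient. A sharp inequality relates this floor to the change that the injection makes in the regressor. The excitation thresholds of the original damping design are also determined, which disproves its convergence corollary.

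## I. Introduction

For a linear regression equation (LRE) with a bounded regressor, exponential convergence of the gradient estimator is equivalent to *persistence of excitation* (PE) [1]. The parameters are, however, already identifiable under *interval excitation* (IE), which asks only for a nonsingular Gramian on one interval.

To close this gap, Bobtsov, Yi, Ortega and Astolfi [2] proposed to replace the regressor. They obtain scalar LREs by dynamic regressor extension and mixing (DREM) [3], and pass each one through a generalized parameter estimation based observer (GPEBO) [4] with three free signals. The distinctive step is a *virtual signal injection*: the identity $\dot\theta=0$ is written as $\dot\theta=u_1(z-z)$, where $z$ is a filter state. The free signals are then chosen by energy pumping-and-damping [5]. Their paper asks for better free signals and for a quantitative account of the error left by parameter variations. It also suggests combining the two outputs of the generator, and describes a vector version.

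The strongest result that we know for this generator is due to Korotina *et al.* [6]. Their free signals turn IE into PE with bounded states, and they leave the analysis of noise open. Exponential convergence under IE is also obtained in [7], [8], by different constructions to which our bounds do not apply. It is remarked in [8] that GPEBO reconstructs initial conditions, and that this may harm robustness. Estimators for perturbed regressions arising in GPEBO are proposed in [9]. These works analyze particular designs, and we know of no lower bound that holds across the choices of the free signals.

We give such bounds, for free signals that do not depend on the measured output and for disturbances at the input of the generator.

- An explicit matrix $S(T)$ determines which permanent parameter offsets a disturbance on $[0,T]$ can cause. Under white noise of intensity $\sigma^2$, the minimax error from the outputs after $T$ is at least $\sigma^2\operatorname{tr}S(T)$, with equality when the original regressor $\psi$ is PE.
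- If the injection has changed the new regressor by a relative amount $\kappa$ at time $T$, then
$$\operatorname{tr}S(T)\int_0^T|\psi|^2\,dt\ \ge\ \Big(\frac{\kappa}{1+\kappa}\Big)^2 .$$
This is our main result, and it is sharp for every $\kappa$.
- For skew-symmetric designs with damping, the left-hand side is at least $1/16$ times the fourth power of the new regressor. This constant is optimal.
- The design of [2] fails below two sharp excitation thresholds, contrary to [2, Corollary 1].

Section II introduces the generator and the matrix $S(T)$, whose meaning is established in Section III. The sharp inequalities are proved in Section IV. Two examples in closed form and some open questions occupy Sections V and VI.

**Notation.** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm and $S^+$ the pseudoinverse of $S$. Differential relations hold almost everywhere (a.e.), and the variable of integration is omitted when it is time.

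## II. The LRE Generator

### A. Equations and standing assumption

Consider the perturbed LRE
$$w=\psi^\top\theta+\delta, \tag{1}$$
with $w(t)\in\mathbb R$ and $\psi(t)\in\mathbb R^q$ measured, and $\theta\in\mathbb R^q$ constant. The generator of [2, Sections III and VI] is
$$\dot z=u_2w+u_3z,\qquad \dot\xi=A\xi-\begin{bmatrix}u_1z\\0\end{bmatrix},\qquad \dot\Phi=A\Phi,\qquad A:=\begin{bmatrix}0&u_1\\u_2\psi^\top&u_3\end{bmatrix}, \tag{2}$$
with $z(0)=0$, $\xi(0)=0$ and $\Phi(0)=I_{q+1}$. The free signals are the injection $u_1(t)\in\mathbb R^q$ and the scalars $u_2(t),u_3(t)$. Partitioning $\xi$ and $\Phi$ like $A$, the outputs are
$$\mathcal Y_1:=w-\psi^\top\xi_1,\qquad \mathcal Y_2:=z-\xi_2 .$$
The vector $\eta:=\operatorname{col}(\theta-\xi_1,\,z-\xi_2)$ starts at $\operatorname{col}(\theta,0)$ and satisfies
$$\dot\eta=A\eta+\operatorname{col}(0,u_2)\,\delta,\qquad \mathcal Y_1=\psi^\top\eta_1+\delta,\qquad \mathcal Y_2=\eta_2. \tag{3}$$
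For $\delta=0$ this gives the *new LRE*
$$\mathcal Y_2=\mu^\top\theta,\qquad \mu:=\Phi_{21}^\top .$$
In [6] a fourth signal is added to both $\dot z$ and $\dot\xi_2$. It cancels in (3), so that variant has the same outputs.

**Assumption 1.** The signals $\psi,u_1,u_2,u_3$ are deterministic, Lebesgue measurable and locally bounded, and do not depend on $\theta$ or $\delta$.

This assumption is in force everywhere except in Remark 1. It allows the free signals to depend on time, on $\Phi$ and on the whole trajectory of $\psi$, including its future.

### B. The floor matrix

Define $f(t)\in\mathbb R^q$ and $g(t)\in\mathbb R$ by $\operatorname{col}(f,g):=\Phi^{-1}\operatorname{col}(0,u_2)$. Variation of constants in (3) gives
$$\Phi^{-1}(t)\eta(t)=\begin{bmatrix}\theta\\0\end{bmatrix}+\int_0^t\begin{bmatrix}f\\g\end{bmatrix}\delta . \tag{4}$$
For $c\in\mathbb R^q$ put $[\,L\ \ \lambda\,]:=[\,I_q\ \ c\,]\Phi^{-1}$. Then $L(0)=I_q$, $\lambda(0)=c$, $u_2\lambda=f+cg$, and
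$$\dot L=-u_2\lambda\psi^\top,\qquad \dot\lambda=-Lu_1-u_3\lambda,\qquad L\Phi_{11}+\lambda\mu^\top=I_q . \tag{5}$$

Given $T>0$, let $c_T:=-\int_0^Tfg\big/\int_0^Tg^2$, with $c_T:=0$ if the denominator vanishes. The function $k:=f+c_Tg$ satisfies $\int_0^Tkg=0$. The *floor matrix* is
$$S(T):=\int_0^Tkk^\top .$$
By orthogonality,
$$S(T)\le\int_0^T(f+cg)(f+cg)^\top\qquad\text{for all }c\in\mathbb R^q. \tag{6}$$
In particular, $S(T)$ is *nondecreasing* in $T$. If $u_1\equiv0$, then $\Phi$ is block lower triangular, so $f\equiv0$ and $S\equiv0$.

## III. Permanent Errors in the New LRE

### A. Disturbances of finite duration

We say that a disturbance $\delta\in\mathcal L_2$ supported in $[0,T]$ *locks the offset* $d\in\mathbb R^q$ if
$$\eta(T)=\Phi(T)\operatorname{col}(\theta+d,0).$$
By (3), both outputs then coincide for all $t>T$ with the undisturbed outputs for the parameter $\theta+d$. This holds whatever the regressor and the free signals do after $T$.

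**Proposition 1.** Fix $T>0$.

- **P1** An offset $d$ can be locked if and only if it lies in the range of $S(T)$. The least energy $\int_0^T\delta^2$ that locks it is $d^\top S(T)^+d$.
- **P2** If $S(T)=0$, then $\mathcal Y_2=z$ on $[0,T]$ for every input $w$. Thus the injection has no effect on the new LRE on this interval.
- **P3** If $\int_0^Tu_2^2u_1u_1^\top>0$, then $S(T)>0$.

*Proof.* By (4), $\delta$ locks $d$ if and only if $\int_0^Tk\delta=d$ and $\int_0^Tg\delta=0$. By the classical Gramian formula, the first equation is solvable exactly when $d$ is in the range of $S(T)$, and its solution of least norm is $k^\top S(T)^+d$. This solution also satisfies the second equation, which proves **P1**.

For the other claims take $c=c_T$. If $S(T)=0$, then $u_2\lambda=0$ a.e. on $[0,T]$, and $L=I_q$ there. Multiplying (4) by $[\,I_q\ \ c_T\,]$ gives $\xi_1=\lambda\mathcal Y_2$. Hence $u_2\xi_1=0$ a.e., so $\dot\xi_2=u_3\xi_2$ and $\xi_2=0$ on $[0,T]$. This is **P2**.

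Finally, let $S(T)v=0$. Then $u_2v^\top\lambda=0$ a.e., and (5) yields $v^\top L=v^\top$ and
$$v^\top\dot\lambda=-v^\top u_1-u_3v^\top\lambda .$$
An absolutely continuous function has zero derivative a.e. on its zero set. Therefore $v^\top u_1=0$ a.e. on the set where $u_2\ne0$, and the hypothesis of **P3** forces $v=0$. ∎

**Remark 1.** Small offsets can also be locked when the free signals depend on $w$, as they do in one simulation of [2]. Suppose that near $\delta=0$ they depend continuously on $\delta$, from $\mathcal L_\infty[0,T]$ to $\mathcal L_1[0,T]$. Suppose also that the undisturbed signal $\chi_0:=\operatorname{col}(f,g)$ is bounded and has a nonsingular Gramian on $[0,T]$. Let $\chi_\nu$ be the corresponding signal for $\delta=\chi_0^\top\nu$, and put $G_\nu:=\int_0^T\chi_\nu\chi_0^\top$. For small $d$, the continuous map $\nu\mapsto G_\nu^{-1}\operatorname{col}(d,0)$ sends a small closed ball into itself. It has a fixed point by Brouwer's theorem, and by (4) the associated disturbance locks $d$.

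### B. Measurement noise

Let now $\delta=\sigma\dot B$, where $\sigma>0$ and $B$ is a standard Brownian motion, and read (3) and (4) in the Itô sense. By the *outputs after $T$* we mean the paths of $\mathcal Y_2(t)$ and $\int_T^t\mathcal Y_1$ for $t\ge T$. An estimate computed from them is any measurable function of these paths. It may use full knowledge of $\psi$, $\sigma$ and the free signals.

**Definition 1.** An estimator $\hat\theta(t)$ *forgets its transient* if, for each $T>0$, there are estimates $\hat\theta_T(t)$ computed from the outputs after $T$ such that $\hat\theta(t)-\hat\theta_T(t)\to0$ in probability, for every $\theta$.

This covers every estimator
$$\dot{\hat\theta}=K(t)(\mathcal Y_2-\mu^\top\hat\theta)$$
with a deterministic, locally bounded gain that converges from all initial estimates in the absence of noise. Indeed, restart it from zero at time $T$. The difference between the two copies solves $\dot e=-K\mu^\top e$, and so tends to zero. Convergent gradient and least-squares estimators are of this form.

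Some restriction on the estimator is necessary, because the complete history of the outputs determines $w=\mathcal Y_1-\psi^\top\int_0^tu_1\mathcal Y_2$.

**Proposition 2.** Consider (1) and (2) with $\delta=\sigma\dot B$.

- **F1** Every estimate $\hat\theta$ computed from the outputs after $T$ satisfies
$$\sup_\theta\mathbb E|\hat\theta-\theta|^2\ge\sigma^2\operatorname{tr}S(T).$$
The bound is attained if the smallest eigenvalue of $\int_0^t\psi\psi^\top$ tends to infinity, in particular if $\psi$ is PE.
- **F2** Every estimator that forgets its transient satisfies
$$\sup_\theta\,\limsup_{t\to\infty}\mathbb E|\hat\theta(t)-\theta|^2\ge\sigma^2\sup_{T>0}\operatorname{tr}S(T).$$

*Proof.* Put $\operatorname{col}(X_1,X_2):=\Phi^{-1}(T)\eta(T)$ and $U:=X_1+c_TX_2$. By (4),
$$U=\theta+\sigma\int_0^Tk\,dB,\qquad X_2=\sigma\int_0^Tg\,dB .$$
Let $R$ consist of $X_2$ and the increments of $B$ after $T$. Its law does not depend on $\theta$, and it is independent of $U$ because $\int_0^Tkg=0$. By (3), the outputs after $T$ are a function of $(U,R)$ that does not involve $\theta$.

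We now use the standard Bayesian argument for a Gaussian mean. Give $\theta$ the prior $\mathcal N(0,\nu I_q)$. Conditionally on $(U,R)$, it is Gaussian with covariance
$$\Sigma_\nu=\sigma^2S(T)\big(I_q+\sigma^2S(T)/\nu\big)^{-1}.$$
Anderson's inequality [10] states that $\Pr(|Z+x|\le r)\le\Pr(|Z|\le r)$ for a centered Gaussian vector $Z$ and all $x$ and $r$. Hence, for every $M>0$ and with the expectation taken also over the prior,
$$\mathbb E\min\{|\hat\theta-\theta|^2,M\}\ge\mathbb E\min\{|Z_\nu|^2,M\},\qquad Z_\nu\sim\mathcal N(0,\Sigma_\nu). \tag{7}$$
Letting $M\to\infty$ and then $\nu\to\infty$ gives the bound in **F1**.

To attain it, note that $\dot\eta_1=u_1\mathcal Y_2$. Thus for $t\ge T$,
$$\mathcal Y_1(t)-\psi^\top(t)\int_T^tu_1\mathcal Y_2=\psi^\top(t)\eta_1(T)+\sigma\dot B(t).$$
Least squares on $[T,t]$ estimates $\eta_1(T)$ with an error that does not depend on $\theta$ and has covariance $\sigma^2(\int_T^t\psi\psi^\top)^{-1}\to0$. This error tends to zero almost surely along a fixed sequence of times. Since also $\eta_2(T)=\mathcal Y_2(T)$, the vector $U$ can be computed from the outputs after $T$. Its mean square error is $\sigma^2\operatorname{tr}S(T)$.

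For **F2**, apply (7) to $\hat\theta_T(t)$. The truncated loss is bounded and Lipschitz. By dominated convergence, replacing $\hat\theta_T(t)$ with $\hat\theta(t)$ changes the left-hand side by a quantity tending to zero. The reverse Fatou lemma, applied to the prior along integer times, gives
$$\sup_\theta\limsup_{t\to\infty}\mathbb E|\hat\theta(t)-\theta|^2\ge\mathbb E\min\{|Z_\nu|^2,M\}.$$
Let $M,\nu\to\infty$ and take the supremum over $T$. ∎

## IV. The Price of Changing the Regressor

### A. Main result

Without injection, the generator is a first-order filter with regressor $\mu_0$. Define this regressor and its envelope $h\ge|\mu_0|$ by
$$\dot\mu_0=u_3\mu_0+u_2\psi,\qquad \dot h=u_3h+|u_2\psi|,\qquad \mu_0(0)=0,\quad h(0)=0 .$$
Here $u_2$ and $u_3$ are the same functions of time as in (2). We measure the effect of the injection, and the excitation received, by
$$\kappa(T):=\frac{|\mu(T)-\mu_0(T)|}{h(T)},\qquad \mathcal E(T):=\int_0^T|\psi|^2 .$$
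The ratio $\kappa$ is unaffected by a rescaling of the new LRE. If $q=1$ and $u_2\psi\ge0$, it equals $|\mu/\mu_0-1|$. Finally, for $c\in\mathbb R^q$ put
$$\ell_c(t):=\int_0^t|f+cg|\,|\psi|,\qquad \ell_*(T):=\min_c\ell_c(T).$$

**Proposition 3.** Let $T>0$.

- **M1** For every $q$ and all free signals with $h(T)>0$,
$$\sqrt{\mathcal E(T)\operatorname{tr}S(T)}\ \ge\ \ell_*(T)\ \ge\ \frac{\kappa(T)}{1+\kappa(T)} . \tag{8}$$
- **M2** Let $\psi=\Delta v$, where $v$ is a constant unit vector and $\Delta$ is any scalar regressor with $\mathcal E(T)>0$. For each $\kappa>0$, the infimum of the left-hand side of (8) over bounded free signals with $\kappa(T)=\kappa$ equals $\kappa/(1+\kappa)$.
- **M3** Let $q=1$, and let the parameter be $\theta+\vartheta(t)$, where $\vartheta$ is measurable, $|\vartheta|\le1$, and $\vartheta=0$ after $T$. The largest offset that such an excursion can lock is exactly $\ell_*(T)$.

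*Proof.* The first inequality in (8) follows from the Cauchy–Schwarz inequality with $c=c_T$.

For the second, fix any $c$ and write $\ell=\ell_c$. With $e(t):=\exp\int_0^tu_3$, replace $(u_1,u_2,u_3)$ by $(eu_1,u_2/e,0)$. This divides $\mu,\mu_0,h$ by $e$ and multiplies $\lambda$ by $e$. It leaves $\Phi_{11},L,\ell$ and $\kappa$ unchanged. We may therefore assume $u_3=0$. We may also assume $\ell(T)<1$, since otherwise there is nothing to prove.

By (5), $\|L-I_q\|\le\ell$ on $[0,T]$. So $L$ is invertible, and
$$\Phi_{11}-I_q=L^{-1}(I_q-L-\lambda\mu^\top),\qquad \|\Phi_{11}-I_q\|\le\frac{\ell+|\lambda||\mu|}{1-\ell}.$$
Put $D:=|\mu-\mu_0|$. We have
$$\dot\mu-\dot\mu_0=u_2(\Phi_{11}-I_q)^\top\psi,\qquad \dot h=|u_2\psi|,\qquad \dot\ell=|\lambda|\dot h,\qquad |\mu|\le h+D .$$
It follows that $(1-\ell)\dot D\le\ell\dot h+\dot\ell(h+D)$, that is,
$$\frac{d}{dt}\big[(1-\ell)D-\ell h\big]\le0 .$$
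The bracket starts at zero. Hence $(1-\ell(T))\kappa(T)\le\ell(T)$, which proves **M1**.

For **M2**, choose $0<t_1<t_2<T$ so that $\mathcal E_1:=\int_0^{t_1}\Delta^2$ and $\mathcal E_2:=\int_{t_2}^T\Delta^2$ are positive. This can be done with $\mathcal E_1$ arbitrarily close to $\mathcal E(T)$. For $N>0$ put $s:=\kappa(1+1/N)$. Take $u_3=0$ and
$$(u_1,u_2)=\begin{cases}(0,\ \Delta/\mathcal E_1)&\text{on }[0,t_1),\\ (sv/(t_2-t_1),\ 0)&\text{on }[t_1,t_2),\\ (0,\ N\Delta/\mathcal E_2)&\text{on }[t_2,T].\end{cases}$$
Then $\mu(t_1)=v$, $\Phi_{11}(t_2)=I_q+svv^\top$ and $\mu(T)=(1+N+Ns)v$. Also $\mu_0(T)=(1+N)v$ and $h(T)=1+N$. Thus $\kappa(T)=\kappa$.

Take $c=sv/(1+s)$ in (5). Then $\lambda=c$ on $[0,t_1]$ and $L(t_1)v=v/(1+s)$, so $\lambda=0$ on $[t_2,T]$. By (6),
$$\operatorname{tr}S(T)\le\frac{s^2}{(1+s)^2\,\mathcal E_1}.$$
Letting $N\to\infty$ and $\mathcal E_1\to\mathcal E(T)$ proves **M2**.

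In **M3** the disturbance is $\delta=\psi\vartheta$. By (4), it locks an offset if and only if $\int_0^Tg\psi\vartheta=0$, and the offset is then $\int_0^Tf\psi\vartheta$. By the Hahn–Banach theorem, the maximum over such $\vartheta$ is the $\mathcal L_1[0,T]$ distance from $f\psi$ to the span of $g\psi$. This distance is $\ell_*(T)$. ∎

To interpret the result, take $q=1$. Least squares applied to the original LRE on $[0,T]$ has variance $\sigma^2/\mathcal E(T)$. By **F2** and **M1**, an estimator that forgets its transient can ultimately improve on this by a factor of at most $(1+1/\kappa(T))^2$, however informative the later data are. For instance, once $|\mu(T)|\ge2h(T)>0$, the factor is at most four.

### B. Energy pumping-and-damping designs

The designs of [2] and [6] use the skew-symmetric coupling $u_1=-u_2\psi$. In [2], moreover, $u_3\le0$. For this class, in any dimension, the size of the new regressor itself bounds the floor from below.

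**Proposition 4.** Let $u_1=-u_2\psi$ and $u_3\le0$. For every $T>0$ and every unit vector $v\in\mathbb R^q$,
$$\mathcal E(T)\,v^\top S(T)v\ \ge\ \tfrac14\big(1-|\Phi_{11}(T)v|\big)^2\ \ge\ \tfrac1{16}\big(\mu^\top(T)v\big)^4 . \tag{9}$$
For every $q$, the constant $1/16$ in the resulting bound on $\mathcal E(T)v^\top S(T)v$ is the largest possible.

*Proof.* Take $c=c_T$, and put $\omega:=u_2\psi$, $m:=\Phi_{11}v$, $b:=\mu^\top v$ and $p:=L^\top v$. By (2) and (5),
$$\dot m=-b\,\omega,\qquad \dot b=\omega^\top m+u_3b,\qquad \dot p=-(\lambda^\top v)\,\omega,\qquad p^\top m+(\lambda^\top v)b=1 .$$
Since $u_3\le0$, we have $|m|^2+b^2\le1$. Hence $1-|m|\ge b^2/2$, which gives the second inequality in (9). By the Cauchy–Schwarz inequality, the first will follow from
$$\int_0^T|\dot p|\ \ge\ \frac{1-|m(T)|}{2}. \tag{10}$$

We may assume that the integral is less than $1/2$, so that $P:=|p|>1/2$ on $[0,T]$. Put $n:=p/P$, $a:=n^\top m$ and $m_\perp:=m-an$. Then $\dot P=n^\top\dot p$ and $(\lambda^\top v)b=1-Pa$. Wherever $Pa\ne1$,
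$$\dot a=\dot p^\top\Big(\frac{m_\perp}{P}+\frac{b^2}{1-Pa}\,n\Big). \tag{11}$$
Define $x:=\max\{0,1-1/P\}$, $y:=1-a\in[0,2]$ and
$$W:=\begin{cases}x,&y\le x,\\ \dfrac{x^2+y^2}{2y},&y>x.\end{cases}$$
As a function on the quadrant $x,y\ge0$, $W$ is Lipschitz, and it is $C^1$ away from the origin. It vanishes at $t=0$ and satisfies $W\ge y/2\ge(1-|m|)/2$. So (10) follows if $\dot W\le|\dot p|$ a.e.

At times when $x=y=0$, $W$ is at its minimum, and its derivative vanishes if it exists. When $x>0$ and $y\le x$, we have $P>1$ and $\dot W=\dot P/P^2\le|\dot p|$.

Now let $y>x$, which implies $Pa<1$. Put $\tau:=x/y\in[0,1)$, and note that $\tau=0$ unless $P>1$. Then $\dot W=\tau\dot x-\tfrac12(1-\tau^2)\dot a$. By (11), $\dot W=\dot p^\top\zeta$, where
$$\zeta=Jn-\frac{1-\tau^2}{2P}\,m_\perp,\qquad J:=\frac{\tau}{P^2}-\frac{(1-\tau^2)b^2}{2(1-Pa)} .$$
Therefore
$$|\zeta|^2\le J^2+\frac{(1-\tau^2)^2}{4P^2}\,(1-a^2-b^2).$$
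For fixed $P$ and $a$, the right-hand side is convex in $b^2\in[0,1-a^2]$. It suffices to bound it by one at the two endpoints.

- At $b^2=0$ it is at most $\tau^2+(1-\tau^2)^2\le1$.
- At $b^2=1-a^2$ with $P\le1$, we have $|J|=(1-a^2)/(2(1-Pa))$. This is at most one because $1-Pa\ge\min\{1,1-a\}$.
- At $b^2=1-a^2$ with $P>1$, use $1/P=1-\tau y$ and $1-Pa=Py(1-\tau)$ to get
$$J=\frac1P\Big[-1+\frac y2\,(1+\tau-2\tau^2)\Big].$$
Since $0\le1+\tau-2\tau^2\le9/8$, again $|J|\le1$.

Thus $|\zeta|\le1$, and (9) is proved.

For optimality take $\psi\equiv v$, $u_3=0$ and $u_2=\dot\rho$, with $\rho(0)=0$. Then $\mu^\top v=\sin\rho$, $v^\top f=\dot\rho\sin\rho$ and $g=\dot\rho\cos\rho$. For small $\varphi,\epsilon>0$ let
$$\dot\rho=\frac1{|\sin(\rho-\varphi)|+\epsilon},$$
and let $T$ be the time at which $\rho=2\varphi$. Using $c=-v\tan\varphi$ in (6), we obtain
$$\mathcal E(T)=2(1-\cos\varphi)+2\varphi\epsilon,\qquad v^\top S(T)v\le\frac{2(1-\cos\varphi)}{\cos^2\varphi}.$$
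The product of the right-hand sides, divided by $\sin^42\varphi$, tends to $1/16$ as $\epsilon\to0$ and then $\varphi\to0$. ∎

In this class, excitation of the new regressor thus forces a floor in every direction. If $\frac1T\int_0^T\mu\mu^\top\ge\varepsilon I_q$ with $\varepsilon>0$, then for each unit $v$ there is a $t\le T$ with $(\mu^\top(t)v)^2\ge\varepsilon$. Since $S$ and $\mathcal E$ are nondecreasing,
$$S(T)\ge\frac{\varepsilon^2}{16\,\mathcal E(T)}\,I_q .$$

For the rest of this section let $q=1$ and $\psi=\Delta$, and write $a:=\Phi_{11}$, $b:=\Phi_{21}$ and $\omega:=u_2\Delta$. Both published designs take
$$u_1=-\omega,\qquad u_3=-V,\qquad V:=\tfrac12(a^2+b^2)-\beta,$$
so that
$$\dot a=-\omega b,\qquad \dot b=\omega a-Vb,\qquad \dot V=-b^2V,\qquad (a,b)(0)=(1,0). \tag{12}$$
The design of [6, Proposition 4] has $\beta>1/2$ and therefore $u_3>0$. It needs a separate argument.

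**Corollary 1.** Consider (12) with $\Delta\ge0$, $\beta>1/2$ and $u_2=\gamma a$, $\gamma>0$, as in [6]. Then
$$\sqrt{\mathcal E(T)S(T)}\ \ge\ \ell_*(T)\ \ge\ \frac{(1-a(T))^2}{4\beta+2}.$$
If $\Delta\notin\mathcal L_1$, in particular if $\Delta$ is bounded and PE, the right-hand side tends to $1/(4\beta+2)$.

*Proof.* By (12), $V$ stays negative. Hence $b^2\le2\beta$, and $b$ is nonnegative and nondecreasing. The function $a=\exp(-\gamma\int_0^t\Delta b)$ is nonincreasing. If $\Delta\notin\mathcal L_1$, then $b$ becomes positive and $a\to0$.

Fix $c$, and put $\ell:=\ell_c(T)$ and $y:=1-a(T)$. By (5), $b^2\dot L=\dot a(1-La)$, and $1-La\ge1-a-\ell$ on $[0,T]$. Thus
$$2\beta\ell\ \ge\ \int_0^T(-\dot a)(1-a-\ell)\ =\ \frac{y^2}2-\ell y\ \ge\ \frac{y^2}2-\ell .$$
Minimize over $c$ and use the first inequality in (8). ∎

Take the value $\beta=0.51$ used in [6], any gain $\gamma$ and any bounded PE signal $\Delta\ge0$. By **M3**, some temporary excursion of the parameter of the scalar LRE leaves a permanent offset of more than $24\%$ of its amplitude.

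### C. Excitation thresholds

The design of [2] is (12) with $0<\beta<1/2$ and $u_2=\alpha$, a tuning signal. Corollary 1 of [2] asserts that $b\notin\mathcal L_2$ whenever $\omega=\alpha\Delta$ is nonzero, integrable and tends to zero. This is the condition for convergence of the scalar gradient estimator [3]. In fact, $\omega$ must also reach two thresholds.

**Proposition 5.** Consider (12) with $0<\beta<1/2$, and put
$$E_*:=\tfrac14\big(1-2\beta+2\beta\ln(2\beta)\big),\qquad A_*:=\arccos\sqrt{2\beta}.$$

- **T1** If $\int_0^\infty\omega^2<E_*$ or $\int_0^\infty|\omega|<A_*$, then $b\in\mathcal L_2$.
- **T2** Both constants are positive. Neither can be increased, even for bounded $\omega\in\mathcal L_1$ tending to zero.
- **T3** There are bounded, compactly supported $\omega\ge0$ with arbitrarily large $\mathcal L_1$ and $\mathcal L_2$ norms for which $b\in\mathcal L_2$.

*Proof.* By (12), $V(t)=(\frac12-\beta)\exp(-\int_0^tb^2)$. Hence $b\notin\mathcal L_2$ if and only if $V\to0$. Write $(a,b)=r(\cos\rho,\sin\rho)$, where $\rho(0)=0$ and $r^2=2(V+\beta)\in(2\beta,1]$. Then
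$$\dot\rho=\omega-V\sin\rho\cos\rho . \tag{13}$$
Put $s:=\sin^2\rho$ and $F(V):=\int_0^V\frac{\nu\,d\nu}{2(\nu+\beta)}$, so that $F(V(0))=E_*>0$. From $\dot V=-r^2sV$ we get $\frac d{dt}F(V)=-V^2s$. By (13), $\omega^2=\dot\rho^2+V\dot s+V^2s(1-s)$, and therefore
$$\omega^2=\frac d{dt}\big[Vs-F(V)\big]+\dot\rho^2+V(r^2-V)s^2 . \tag{14}$$
The last two terms are nonnegative. So $V\to0$ implies $\int_0^\infty\omega^2\ge E_*$.

Next, $|\dot a|\le|\omega|\sqrt{1-a^2}$ gives $\arccos a(t)\le\int_0^t|\omega|$. If $V\to0$, then $\limsup a\le\sqrt{2\beta}$, and so $\int_0^\infty|\omega|\ge A_*$. This proves **T1**.

To see that $E_*$ is optimal, prescribe $\rho=\epsilon\min\{t,1\}$ for small $\epsilon>0$. Solve $\dot V=-2V(V+\beta)\sin^2\rho$, and define $\omega$ by (13). Both $V$ and $\omega$ decay exponentially, so $b\notin\mathcal L_2$. Since $Vr^2s^2=-s\dot V$, (14) gives
$$\int_0^\infty\omega^2\le E_*+\epsilon^2+V(0)\sin^2\epsilon .$$

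Finally, let $\omega=\Theta/\epsilon$ on $[0,\epsilon]$ and $\omega=0$ afterwards. As $\epsilon\to0$ we have $r(\epsilon)\to1$ and $\rho(\epsilon)\to\Theta$. Thus $a(\epsilon)\to\cos\Theta$, and $a$ is constant after the pulse. If $A_*<\Theta<\pi/2$ and $\epsilon$ is small, then $b^2\ge2\beta-a(\epsilon)^2>0$ after the pulse. This completes **T2**. If $\Theta$ is a positive integer multiple of $\pi$ and $\epsilon$ is small, then $V\ge a(\epsilon)^2/2-\beta>0$ after the pulse. This gives **T3**. ∎

The first simulation of [2] uses $\beta=0.4$, $\alpha=1$ and $\Delta=0.5e^{-t}$. For this $\beta$ we have $A_*=\arctan\frac12>0.463$. With $\Delta=0.46e^{-t}$ instead, all hypotheses of [2, Corollary 1] still hold, but $\Phi_{21}\in\mathcal L_2$. The discrepancy comes from the angle equation in the proof of that corollary, which has $V/r^2$ in place of the term $Vab/r^2$ of (13).

## V. Examples

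Take $q=1$, $\psi\equiv1$ and $(u_1,u_2,u_3)=(-1,1,0)$. Then $\mu=\sin t$, so both the original and the new regressor are PE. Here $f=\sin t$, $g=\cos t$ and
$$S(T)=\frac{T^2-\sin^2T}{2T+\sin2T}.$$
The disturbance $\delta=(2d/\pi)\sin t$ on $[0,\pi]$ locks the offset $d$. For $t>\pi$ the input is exactly $w=\theta$, and yet $\mathcal Y_2=(\theta+d)\sin t$. Since $S(T)\to\infty$, **F2** shows that under white noise no estimator that forgets its transient has a finite worst-case ultimate mean square error.

In contrast, for a single parameter IE can be turned into PE with no floor at all. Take any bounded $\psi=\Delta$ and
$$u_1=0,\qquad u_2=(1-\mu)\Delta,\qquad u_3=-(1-\mu)\Delta^2 .$$
Then $S\equiv0$ and
$$\mu=\frac{\mathcal E}{1+\mathcal E},\qquad \mathcal Y_2=\frac1{1+\mathcal E}\int_0^t\Delta w .$$
The new regressor is PE whenever $\Delta$ is IE, and $\mathcal Y_2/\mu$ is the least-squares estimate, with variance $\sigma^2/\mathcal E(t)$. This is the scalar regression of [8] without forgetting factor, written in the form (2). The floors above are therefore a cost of the injection, and are not inherent in obtaining a PE regressor.

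## VI. Conclusions and Future Research

For free signals that do not depend on the measured output, a virtual signal injection that changes the new LRE also makes it vulnerable to permanent errors. Inequalities (8) and (9) quantify this with optimal constants. They hold in the vector case, and they apply to estimators that combine both outputs, provided these forget their transient.

Three questions remain open. First, our disturbances act at the input of the generator. Noise that has passed through DREM is colored, and the corresponding minimax error has not been computed. Second, for free signals that depend on the output we have only the local, deterministic statement of Remark 1. Third, (8) is sharp for every regressor of fixed direction, but the best bound for a given regressor whose direction varies is not known.
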